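# Regret Analysis of Sleeping Competing Bandits with Preference Lists Filed in Advance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Sleeping Competing Bandits, the platform learns which players and arms are awake, and the arms' priorities and capacities, before it matches anyone. We ask which of this information is needed. Preference lists are filed while part of the round's market is still unknown, and the Gale–Shapley algorithm then clears the market. For a fixed market size and reward gap, we determine the minimax regret for every choice of what is announced. The player-pessimal regret is always $\Theta(\log T)$. If lists may be truncated, the player-optimal regret is $\Theta(\log T)$ when the set of awake players is announced and $\Theta(T^{1/3})$ otherwise. If lists must be complete, it is $\Theta(\log T)$ when everything is announced and $\Theta(\sqrt T)$ otherwise. The two notions of stable regret are therefore polynomially separated. The polynomial rates are also tight in the reward gap.

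## 1 Introduction

Competing Bandits [10] model a two-sided market in which players learn their preferences over arms from noisy rewards. Each player is compared with her best or her worst stable partner, which gives the *player-optimal* and the *player-pessimal* regret. In a static market, both can be kept logarithmic in the horizon $T$, even without a coordinator [6].

Uba and Yamaguchi [13] introduced *Sleeping Competing Bandits*, where the awake players, the awake arms, the priorities and the capacities all change arbitrarily. They obtain logarithmic bounds for both regrets, using two different algorithms. AC-UCB, which controls the pessimal regret, only passes each player's index ranking to the Gale–Shapley (GS) algorithm. These rankings could be written down before the round begins. AC-ETGS, which controls the optimal regret, first inspects the market and then decides whether to replace GS by an exploratory matching.

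The difference matters whenever lists are due early. A courier may have to rank delivery zones without knowing which other couriers will log in. This raises the following question.

> *Can logarithmic player-optimal regret be achieved by lists filed in advance? If not, what has to be announced, and what is the cost of withholding it?*

The UCB rule itself can have linear player-optimal regret [10], but that does not exclude a better rule. We answer the question for all policies.

### 1.1 Main Contributions

Call the set of awake players the *roster*. The market of a round has four components: the roster, the awake arms, the priorities and the capacities.

**Theorem 1.** *Fix the number of players $N\ge6$, the number of arms $K\ge4$, and a gap $\Delta\in(0,0.1]$. As $T\to\infty$, the minimax player-optimal regret is as follows.*

| Announced before filing | Truncation allowed | Complete lists only |
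|---|---|---|
| All four components | $\Theta(\log T)$ | $\Theta(\log T)$ |
| The roster, but not all four | $\Theta(\log T)$ | $\Theta(\sqrt T)$ |
| Any set without the roster | $\Theta(T^{1/3})$ | $\Theta(\sqrt T)$ |

*In all six cases, the minimax player-pessimal regret is $\Theta(\log T)$.*

The top left entry is the model of [13], and AC-UCB belongs to the bottom right entry. The theorem follows from these quantitative results.

- **Regret Lower Bounds:** Without the roster, some player has regret $\Omega(T^{1/3}\Delta^{-4/3})$ (Theorem 2). With complete lists and any one component withheld, some player has regret $\Omega(\sqrt T/\Delta)$ (Theorem 3). Both bounds hold for i.i.d. markets drawn from a known distribution, which depends on $T$.

- **Regret Upper Bounds:** Let $D=\Theta(NK\log(NK)/\Delta^2)$. With nothing announced, one algorithm achieves $O(T^{1/3}D^{2/3})$ with truncation and $O(\sqrt{TD})$ without it (Theorem 4). It uses exponential weights over a large set. If the awake arms are announced, an efficient algorithm attains the first bound, and each player can run it from her own rewards and a shared random seed (Theorem 5).

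- **Dependence on the Market Size:** If gains in one round may not offset losses in another, then for large $T$ both upper bounds are also tight in $N$ and $K$, up to a power of $\log(NK)$.

## 2 Related Work

### 2.1 Sleeping Bandits and Partial Feedback

For a single player, a ranking of the arms specifies an action for every set of awake arms, and an index policy has logarithmic regret [5]. Advance notice is unnecessary there. Our $\sqrt T$ rate comes from the trade-off of *apple tasting* [3], where only one of two actions gives feedback. Truncation adds a third action, which lowers the exponent to $1/3$.

### 2.2 Competing Bandits

Liu, Mania, and Jordan [10] introduced the platform that runs GS on submitted rankings. In their three-player example, a player proposes to an arm, displaces others, and is finally rejected without obtaining a sample. Kesten [4] calls such a player an *interrupter*. Our lower bounds are built around a variant of that example. We also borrow from [13, Theorem 2] the device of waking one of many variable arms at a time. Xu et al. [14] characterize how logarithmic exploration costs can be divided among players in static markets with a common priority order.

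Polynomial stable regret has appeared for other reasons: changing preferences [11], gaps that approach zero in contextual markets [8], and a number of players that grows with the horizon [13, Theorem 1]. Here the preferences, the gap and the population are fixed. We know of no earlier polynomial separation between the minimax values of the two regrets.

## 3 Proposed Model and Methods

### 3.1 Basic Notation and Definitions

There are players $\mathcal P=\{p_1,\dots,p_N\}$ and arms $\mathcal A=\{a_1,\dots,a_K\}$. The *market* $M_t$ of round $t\in[T]$ consists of a roster $\mathcal P_t\subseteq\mathcal P$, a set of awake arms $\mathcal A_t\subseteq\mathcal A$, a strict priority order on $\mathcal P$ for each arm, and a positive integer capacity for each arm. A pair is *awake* if it lies in $\mathcal P_t\times\mathcal A_t$. The *schedule* $M_1,\dots,M_T$ is arbitrary and is fixed before play.

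Matching $p_i$ to $a_j$ yields an independent Bernoulli reward with unknown mean $\mu_{i,j}\in(0,1)$. Being unmatched yields $\mu_{i,0}=0$. An *instance* is a schedule together with the means. We require $|\mu_{i,j}-\mu_{i,j'}|\ge\Delta$ whenever $p_i$ and two distinct arms $a_j,a_{j'}$ are awake together. Throughout, $\Delta\le0.1$.

A *list* is an ordered subset of $\mathcal A$, and it is *complete* if it contains every arm. A *profile* $\sigma$ has one list per player. Every listed arm counts as being ahead of remaining unmatched. A matching in a market $M$ is *$\sigma$-stable* if it uses only listed arms and has no blocking pair. An awake pair $(p,a)$ *blocks* if $p$ lists $a$ ahead of her assignment, and $a$ has a vacancy or holds a player of lower priority than $p$.

Let $\mathrm{GS}(M,\sigma)$ be the output of the player-proposing GS algorithm. We use three classical facts [1, 2]; see also [12, Chapters 2 and 5].

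- **(G1)** $\mathrm{GS}(M,\sigma)$ is $\sigma$-stable. According to her list, every player weakly prefers it to any other $\sigma$-stable matching.
- **(G2)** All $\sigma$-stable matchings match the same set of players.
- **(G3)** Emptying some players' lists makes no other player worse off under GS, according to her list.

A subset of the four components is designated as *announced*. In round $t$, the policy sees the announced components of $M_t$ and files a profile $\sigma_t$. The matching $m_t=\mathrm{GS}(M_t,\sigma_t)$ is played. The policy then sees the rewards and all of $M_t$. When everything is announced, lists of length at most one implement any matching, so we recover the model of [13].

### 3.2 Definitions of Regret

Let $\overline m_t$ be the player-optimal stable matching of $M_t$ under the true preferences. The *loss* of $p_i$ in round $t$ is
$$\delta_i(t)=\mu_{i,\overline m_t(i)}-\mu_{i,m_t(i)},$$
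taken to be zero when she sleeps. It can be negative. The *player-optimal regret* of [13] and its *uncompensated* version are
$$\overline R_i=\mathbb E\sum_{t=1}^T\delta_i(t),\qquad \overline R_i^+=\mathbb E\sum_{t=1}^T\max\{\delta_i(t),0\}.$$
The *player-pessimal regret* $\underline R_i$ is defined like $\overline R_i$, using the player-pessimal stable matching.

A round is *bad* if some player has positive loss. If $B$ is the expected number of bad rounds, then
$$\underline R_i\le\overline R_i\le\overline R_i^+\le B.$$
The *minimax regret* is the infimum over policies of the supremum over instances and players. Policies may depend on $N,K,T$ and $\Delta$ (see Remark 2).

### 3.3 Proposed Methods

#### Three Kinds of Profile

Let $\hat\mu$ denote the current empirical means. Let $U$ be a set of pairs containing all pairs that have never been matched. We call the pairs in $U$ *unexplored* and the others *explored*. Let $\mathcal G$ be the set of $N\times K$ matrices whose entries are multiples of $\Delta/2$ in $[0,1]$. Ties and unspecified orders below are resolved by arm index.

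- $\mathrm{Force}(U)$: each player lists only her unexplored arms.
- $\mathrm{Guess}(U,\nu)$, for $\nu\in\mathcal G$: each player lists all arms by decreasing score. The score is $\nu$ on $U$ and $\hat\mu$ outside $U$.
- $\mathrm{Exploit}(U)$: each player lists her explored arms by decreasing $\hat\mu$, followed by her unexplored arms.

Only Force uses truncation. A profile $\sigma$ *hits* $U$ in a market $M$ if $\mathrm{GS}(M,\sigma)$ contains a pair of $U$.

Set
$$\tau=\left\lceil\frac{2\ln(32NK)}{\Delta^2}\right\rceil,\qquad D=NK\tau.$$
For each *level* $\ell\ge1$, let $U_\ell(t)$ be the set of pairs matched fewer than $\ell\tau$ times before round $t$. We omit $t$ when it is clear. Note that $U_1\subseteq U_2\subseteq\cdots$.

#### Force–Probe–Exploit Algorithm

Forcing can harm the market in any round. Once the estimates are accurate, guessing can harm it only when an unexplored pair is awake. Rare forcing therefore limits the number of rounds in which guessing is costly, and this lets us guess much more often. The levels serve to avoid a factor of $\log T$.

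**Algorithm 1 (FPE).** The parameters are $\gamma\in[0,1/4]$ and $q=2^{-L}$, where $L\ge1$ is an integer. In each round, perform exactly one of the following, using fresh randomness.

1. *Force at level $\ell\ge1$*, with probability $\gamma2^{-\ell}$: file $\mathrm{Force}(U_\ell)$.
2. *Probe at level $\ell\ge1$*, with probability $q4^{-\ell}$: draw $\nu\in\mathcal G$ with probability proportional to $2^{c_\ell(\nu)}$ and file $\mathrm{Guess}(U_\ell,\nu)$. Here $c_\ell(\nu)$ counts the earlier rounds $t'$ in which $\mathrm{Guess}(U_\ell(t'),\nu)$, formed with the estimates of that round, would have hit $U_\ell(t')$ in $M_{t'}$.
3. *Exploit at level $\ell$*, for $1\le\ell<L$, with probability $q2^{\ell-2}$: file $\mathrm{Exploit}(U_\ell)$.
4. *Exploit at level $L$*, with the remaining probability: file $\mathrm{Exploit}(U_L)$.

The first three items have total probability at most $1/4+1/6+1/4<1$. The second item uses the exponential weights method [9].

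#### Local Force–Probe–Exploit Algorithm

If the awake arms are announced and truncation is allowed, guessing can be avoided. In the profile $\mathrm{Split}(U)$, a player with an unexplored arm in $\mathcal A_t$ lists only her unexplored arms. Every other player lists as in $\mathrm{Exploit}(U)$.

**Algorithm 2 (Local FPE).** Run Algorithm 1, but file $\mathrm{Split}(U_\ell)$ when probing at level $\ell$.

Each list now depends only on its owner's samples, the set $\mathcal A_t$, and the common random draw. It is computed by one sort.

## 4 Regret Lower Bounds

Both lower bounds use the following form of Assouad's method [15], proved in Appendix A.

**Lemma 1.** *Let $\mathcal E$ be a set of $d$ pairs. For $\theta\in\{0,1\}^{\mathcal E}$, let each $e\in\mathcal E$ have mean $\frac12+(2\theta_e-1)\Delta$. Suppose that all other means, and the distribution of the schedule, do not depend on $\theta$. Let $X_e$ count the rounds in which $e$ is matched, and let $Z_e\in[0,1]$ be a function of the whole interaction. If $\sum_e\mathbb E_\theta|Z_e-\theta_e|\le d/4$ for every $\theta$, then some $\theta$ satisfies*
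$$\sum_{e:\theta_e=0}\mathbb E_\theta X_e\ge\frac d{40\Delta^2}.$$

**Theorem 2.** *Let $N\ge6$ and $K\ge4$, and suppose that the roster is not announced. For any policy and any $T\ge27/\Delta^2$, some instance and player satisfy*
$$\overline R_i\ge\frac{T^{1/3}}{1600\,\Delta^{4/3}}.$$
*If $T\ge54N^4K/\Delta^2$, some instance and player satisfy $\overline R_i^+=\Omega\big(T^{1/3}(NK/\Delta^2)^{2/3}\big)$.*

**Theorem 3.** *Let $N\ge6$ and $K\ge4$. Suppose that lists must be complete and that at least one component is not announced. For any policy and any $T\ge4/\Delta^2$, some instance and player satisfy*
$$\overline R_i\ge\frac{\sqrt T}{1600\,\Delta}.$$
*If $T\ge8NK/\Delta^2$, some instance and player satisfy $\overline R_i^+=\Omega(\sqrt{NKT}/\Delta)$.*

**Common Settings.** We use players $g,h,u,v,w,b_1,\dots,b_n$ and arms $y,z,x',x_1,\dots,x_\kappa$. All others always sleep. The two statements of each theorem are proved together.

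- For the first statement, take $n=\kappa=1$, and let a player's *charge* in a round be her loss.
- For the second, take $n=N-5$ and $\kappa=K-3$, and let her charge be the positive part of her loss.

Let $\mathcal E$ consist of the $d=n\kappa$ pairs $(b_i,x_k)$. We assume that $d$ divides $T$. When $d>1$, this is arranged by leaving fewer than half of the rounds empty.

Unless stated otherwise, all capacities are one and the priorities are
$$\begin{aligned}
x_k&:\quad g\succ v\succ b_1\succ\dots\succ b_n\succ u\succ h\succ w,\\
y,\ x'&:\quad h\succ u\succ b_1\succ\dots\succ b_n\succ v\succ g\succ w,\\
z&:\quad b_1\succ\dots\succ b_n\succ w\succ u\succ v\succ g\succ h.
\end{aligned}$$

**Unknown Player Preferences.** For $\theta\in\{0,1\}^{\mathcal E}$, the means are as follows.

| | $x_k$ | $y$ | $z$ | $x'$ |
|---|---|---|---|---|
| $g$ | 0.9 | 0.2 | 0.1 | 0.3 |
| $h$ | 0.2 | 0.9 | 0.1 | 0.3 |
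| $u$ | 0.6 | 0.5 | 0.1 | 0.9 |
| $v$ | 0.5 | 0.6 | 0.1 | 0.3 |
| $w$ | 0.1 | 0.2 | 0.9 | 0.3 |
| $b_i$ | $0.5+(2\theta_{(b_i,x_k)}-1)\Delta$ | 0.1 | 0.5 | 0.3 |

Only one of $x_1,\dots,x_\kappa$ will be awake at a time, so the gap condition holds. For $e=(b,x_k)$, player $b$ prefers $z$ if $\theta_e=0$ and $x_k$ if $\theta_e=1$.

Fix a policy. Let $R\ge0$ bound the expected total charge of every player on every instance. The same bound holds for a random schedule. In each proof, we choose a random schedule and numbers $\varepsilon,s>0$ such that, for every $\theta$,
$$\sum_e\mathbb E_\theta|Z_e-\theta_e|\le\frac{22dR}{s},\qquad\sum_{e:\theta_e=0}\mathbb E_\theta X_e\le40\varepsilon R.\tag{1}$$
Lemma 1 then gives
$$R\ge\min\left\{\frac s{88},\ \frac d{1600\,\varepsilon\Delta^2}\right\}.\tag{2}$$

*Proof of Theorem 2.*

**Schedule.** Put $\varepsilon=(d/(\Delta^2T))^{1/3}$. The assumption on $T$ gives $n\varepsilon\le1/3$. The index $k$ cycles through $[\kappa]$, and in a *$k$-round* the awake arms are $x_k,y,z$. The roster is drawn independently in every round:

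- $\{b,w\}$ with probability $\varepsilon^2/n$, for each $b\in\{b_1,\dots,b_n\}$;
- $\{b,u,v\}$ with probability $\varepsilon/n$, for each such $b$;
- $\{g,u\}$ or $\{h,v\}$, each with probability $(1-\varepsilon-\varepsilon^2)/2\ge1/4$.

The roster of a round is independent of the profile filed in that round.

For $e=(b,x_k)$, let $Z_e$ be the fraction of $k$-rounds in which $z$ is not the first awake arm on the list of $b$. This includes rounds in which she lists no awake arm. Let $Z'_e$ be the fraction of $k$-rounds in which $x_k$ is the first awake arm on her list.

**The Rosters $\{g,u\}$ and $\{h,v\}$.** Their true stable matchings are $\{(g,x_k),(u,y)\}$ and $\{(h,y),(v,x_k)\}$. Each has total mean $1.4$, and any other matching has total mean at most $1$. The total charge on these rosters is therefore nonnegative.

Call a round *disruptive* if its profile would miss the true stable matching on at least one of these two rosters. Let $V$ count the disruptive rounds. Each contributes at least $\frac14\cdot0.4=0.1$ to the expected total charge of $g,h,u,v$.

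**The Roster $\{b,u,v\}$.** We claim that $b$ can obtain $x_k$ here only in a disruptive round. In any other round, $u$ would obtain $y$ on $\{g,u\}$ while $z$ is vacant. Hence $u$ lists $y$ and does not list $z$ ahead of it. Likewise, $v$ lists $x_k$ and does not list $z$ ahead of it.

Suppose that $b$ holds $x_k$. Since $v$ outranks $b$ there, $v$ holds an arm that she lists ahead of $x_k$, and it must be $y$. Since $u$ outranks $v$ at $y$, she holds an arm that she lists ahead of $y$, and it must be $x_k$. This contradicts the unit capacity of $x_k$ and proves the claim.

Now let $\theta_e=0$. The true player-optimal matching gives all three players their favorite awake arms, so all charges are nonnegative. If $b$ lists $x_k$ first, then $u$ cannot hold it and loses at least $0.1$. If $b$ lists $y$ first, then $v$ loses at least $0.1$ for the same reason. If $b$ lists no awake arm, she loses $0.5$.

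**The Roster $\{b,w\}$.** Player $b$ outranks $w$ everywhere, so she obtains the first awake arm on her list. If $\theta_e=0$, her stable arm is her favorite, and her charge is nonnegative. If $\theta_e=1$, the stable arm of $w$ is her favorite $z$. Her charge is then nonnegative, and it is at least $0.6$ when $b$ lists $z$ first.

**Regret Analysis.** Suppose that $\theta$ has a zero entry. Summing the charges of $g,h,u,v$, first without and then with those of $b_1,\dots,b_n$, gives
$$4R\ge0.1\Big(\mathbb E_\theta V+\frac{\varepsilon T}d\sum_{\theta_e=0}\mathbb E_\theta Z'_e\Big),\tag{3}$$
$$(n+4)R\ge0.1\,\frac{\varepsilon T}d\sum_{\theta_e=0}\mathbb E_\theta Z_e.\tag{4}$$
If $\theta$ has an entry equal to one, the charge of $w$ gives
$$R\ge0.6\,\frac{\varepsilon^2T}d\sum_{\theta_e=1}\mathbb E_\theta(1-Z_e).\tag{5}$$
All terms omitted from these inequalities are nonnegative. For positive parts this is automatic, and for $d=1$ it was checked above.

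Since $n+4\le5n\le5/(3\varepsilon)$, inequalities (4) and (5) imply the first part of (1) with $s=\varepsilon^2T$. A pair $(b,x_k)$ is matched only on $\{b,u,v\}$ in a disruptive round, or on $\{b,w\}$ when $b$ lists $x_k$ first. By (3),
$$\sum_{\theta_e=0}\mathbb E_\theta X_e\le\varepsilon\,\mathbb E_\theta V+\frac{\varepsilon^2T}d\sum_{\theta_e=0}\mathbb E_\theta Z'_e\le40\varepsilon R.$$
Finally, $\varepsilon^2T=d/(\varepsilon\Delta^2)=T^{1/3}(d/\Delta^2)^{2/3}$, so (2) proves both statements. ∎

*Proof of Theorem 3.*

**Schedule.** Put $\varepsilon=(d/(\Delta^2T))^{1/2}\le1/2$. Devote $T/d$ rounds, called *$e$-rounds*, to each $e=(b,x_k)$. Let $C_e$ be the market with roster $\{b,u,v,w\}$ and awake arms $x_k,y,z$. Fix one unannounced component, and obtain $C'_e$ by changing only that component:

- *Roster:* $u$ sleeps.
- *Awake arms:* $x'$ is also awake.
- *Priorities:* $x_k$ moves $b$ to the top.
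- *Capacities:* $x_k$ has capacity two.

Independently in each $e$-round, the market is $C'_e$ with probability $\varepsilon$ and $C_e$ otherwise. The announcements do not distinguish the two.

Let $Z_e$ be the fraction of $e$-rounds whose profile would give $z$ to $w$ in $C'_e$. Let $Z'_e$ be the fraction of $e$-rounds in which $b$ lists $x_k$ ahead of $z$.

**Outcomes of Complete Lists.** In $C_e$, each of $u,v,b$ has the highest priority among the awake players at some awake arm. All three are therefore matched, and $w$ is unmatched. Only $b$ outranks $w$ at $z$, so $b$ holds $z$. If $b$ lists $x_k$ ahead of $z$, then $x_k$ must be held by $v$, the only awake player who outranks $b$ there.

In $C'_e$, player $b$ still has the highest priority at $z$. She therefore holds $z$ or an arm that she lists ahead of it. In particular, $e$ is matched only in $C'_e$, and only when $b$ lists $x_k$ ahead of $z$.

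**True Stable Matchings.** Let $\theta_e=0$. In either market, give $z$ to $b$, give $y$ to $v$, and give $u$, if she is awake, her favorite awake arm. Give $w$ the remaining seat if there is one. This matching is stable. Hence $u$ and $v$ have their favorite awake arms in the player-optimal matching, and their charges are nonnegative.

Let $\theta_e=1$. Then $w$ obtains her favorite $z$ in the player-optimal matching of $C'_e$. In three of the variants, all awake players can have their favorites simultaneously. In the priority variant, $b$ and $x_k$ are mutual first choices, and $w$ is next at $z$. In $C_e$, player $w$ is always unmatched. Her charge is thus nonnegative in both markets.

**Regret Analysis.** Consider an $e$-round with $\theta_e=0$. If $b$ lists $x_k$ ahead of $z$, then $v$ loses $0.1$ in $C_e$. The expected total charge of $u$ and $v$ is then at least $0.05$.

If the profile gives $z$ to $w$ in $C'_e$, then $b$ holds an arm listed ahead of $z$ in that market. If this arm is $x_k$, the previous case applies. If it is $y$ or $x'$, then $v$ or $u$ loses at least $0.1$ in $C'_e$. Either way, their expected total charge is at least $0.1\varepsilon$. Therefore
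$$2R\ge0.05\,\frac Td\sum_{\theta_e=0}\mathbb E_\theta Z'_e,\qquad 2R\ge0.1\,\frac{\varepsilon T}d\sum_{\theta_e=0}\mathbb E_\theta Z_e.\tag{6}$$
The charge of $w$ gives
$$R\ge0.6\,\frac{\varepsilon T}d\sum_{\theta_e=1}\mathbb E_\theta(1-Z_e).\tag{7}$$
Since $\mathbb E_\theta X_e\le(\varepsilon T/d)\,\mathbb E_\theta Z'_e$, inequalities (6) and (7) imply (1) with $s=\varepsilon T$. As $\varepsilon T=d/(\varepsilon\Delta^2)=\sqrt{dT}/\Delta$, inequality (2) completes the proof. ∎

*Remark 1.* The upper bounds of [13] assume that all players are awake for comparable numbers of rounds. That assumption does not remove our lower bounds. Append rounds in which only one player and the arm $y$ are awake, until every player has been awake exactly $T$ times. Losses in these rounds are nonnegative, and the horizon is at most $(N+1)T$.

## 5 Regret Upper Bounds

We say that the estimates are *accurate outside $U$* if $|\hat\mu_{i,j}-\mu_{i,j}|<\Delta/2$ for every pair outside $U$. In that case, $\hat\mu$ correctly orders the explored awake arms of every awake player. Let $\nu^*\in\mathcal G$ be obtained by rounding each true mean down to a multiple of $\Delta/2$.

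**Lemma 2.** *Fix a market with true player-optimal matching $\overline m$, and a set $U$.*

*(a) If $U$ contains an awake pair, then $\mathrm{Force}(U)$ hits $U$.*

*Suppose further that the estimates are accurate outside $U$.*

*(b) If $U$ contains no awake pair and $U'\subseteq U$, then $\mathrm{Exploit}(U')$, $\mathrm{Split}(U')$ and every $\mathrm{Guess}(U',\nu)$ produce $\overline m$.*

*(c) If $\overline m$ contains a pair of $U$, then $\mathrm{Guess}(U,\nu^*)$ hits $U$.*

*(d) Let $\sigma$ be a complete profile that correctly orders the explored awake arms of every awake player. If $\sigma$ does not hit $U$, then every player's mean reward under $\mathrm{Exploit}(U)$ is at least that under $\sigma$.*

*Proof.* (a) An awake pair of $U$ would block the empty matching, and only pairs of $U$ are listed.

(b) On the awake arms, every awake player files her true ranking.

(c) Every score differs from the true mean by less than $\Delta/2$, so this profile also produces $\overline m$.

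(d) Let $m$ be the outcome of $\sigma$. A player matched in $m$ holds an explored arm. Any awake arm ahead of it in $\mathrm{Exploit}(U)$ is explored and truly better, so it is also ahead in $\sigma$. A player unmatched in $m$ lists every arm in $\sigma$. Hence a pair that blocks $m$ under $\mathrm{Exploit}(U)$ would also block it under $\sigma$, and so $m$ is $\mathrm{Exploit}(U)$-stable. By (G1), each player matched in $m$ receives her arm in $m$ or an arm ahead of it, and the latter is truly better. ∎

Part (d) adapts the valid-ranking argument of [10].

**Theorem 4.** *Let $H=\min\{T,D/\gamma\}$, with $H=T$ if $\gamma=0$. With nothing announced, Algorithm 1 satisfies*
$$B\le\gamma T+40\left(qH+\frac Dq\right).\tag{8}$$
*Suitable parameters give $B\le121\,T^{1/3}D^{2/3}$. With $\gamma=0$, only complete lists are filed, and a suitable $q$ gives $B\le120\sqrt{TD}$.*

*Proof.* Generate in advance an infinite sequence of rewards for each pair, and reveal its entries as the pair is matched. Let $\Lambda$ be the least $\ell\ge1$ such that, for every pair and every $r\ge\ell\tau$, the average of the first $r$ rewards differs from the mean by less than $\Delta/2$. Inequality (A.1) gives
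$$\Pr(\Lambda>\ell)\le2NKe^{-\ell\tau\Delta^2/2}\le16^{-\ell}.$$
Consequently,
$$\mathbb E[\Lambda4^\Lambda]\le\sum_{\ell\ge1}\ell\,4^\ell\,16^{1-\ell}=\frac{64}9<8.\tag{9}$$

Condition on all the reward sequences, and write $\lambda$ for the value of $\Lambda$. The random draws of the algorithm keep their stated probabilities. In every round, the estimates are accurate outside $U_\ell$ for all $\ell\ge\lambda$. We repeatedly use the following count:
$$\text{the filed profile hits }U_\ell\text{ in at most }\ell D\text{ rounds.}\tag{10}$$
It holds because each pair leaves $U_\ell$ after $\ell\tau$ matches.

Let $F_\ell$ count the rounds in which $U_\ell$ contains an awake pair. By Lemma 2(a), each such round produces a hit with probability at least $\gamma2^{-\ell}$. Together with (10) and $F_\ell\le T$, this gives
$$\mathbb E F_\ell\le\ell2^\ell H.\tag{11}$$
We now bound the expected number of bad rounds of each of four kinds.

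**Forcing.** These rounds contribute at most $\gamma T$.

**Probing.** By Lemma 2(b), a probe at level $\ell$ can be bad only if $U_{\max\{\ell,\lambda\}}$ contains an awake pair. By (11), probes contribute at most
$$\sum_{\ell\ge1}q4^{-\ell}(\ell2^\ell+\lambda2^\lambda)H=\Big(2+\frac{\lambda2^\lambda}3\Big)qH\le\lambda4^\lambda qH.$$

**Exploiting below Level $\lambda$.** These actions have total probability at most $q2^\lambda$. If $\lambda\le L$, this follows by summing their probabilities, and otherwise $q2^\lambda>1$. By Lemma 2(b), they can be bad only if $U_\lambda$ contains an awake pair. By (11), they contribute at most $\lambda4^\lambda qH$.

**Exploiting at Level $\lambda$ or Above.** Consider a round in which $\mathrm{Exploit}(U_\ell)$ would be bad for some $\ell\in[\lambda,L]$. Call the least such level the *type* of the round. The type is determined before the algorithm's random draw. It suffices to count the rounds of each type.

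In a round of type $r>\lambda$, the profile $\mathrm{Exploit}(U_{r-1})$ is not bad, whereas $\mathrm{Exploit}(U_r)$ is. By Lemma 2(d) with $U=U_r$, the former must hit $U_r$. It is filed with probability at least $q2^{r-3}$. By (10), the expected number of rounds of type greater than $\lambda$ is at most
$$\sum_{r\ge2}\frac{rD}{q2^{r-3}}=\frac{12D}q.$$

In a round of type $\lambda$, apply Lemma 2(d) to the true rankings. It shows that $\overline m_t$ contains a pair of $U_\lambda$. Let $Q$ count all rounds with this last property. By Lemma 2(c), the final value of $c_\lambda(\nu^*)$ is at least $Q$.

Let $\pi_t$ be the probability that a probe at level $\lambda$ would hit $U_\lambda$ in round $t$. The total weight $\sum_\nu2^{c_\lambda(\nu)}$ is multiplied by $1+\pi_t$ in that round. Hence
$$2^Q\le|\mathcal G|\exp\Big(\sum_t\pi_t\Big).$$
We have $\ln|\mathcal G|\le NK\ln(1+2/\Delta)\le D$, and (10) gives $q4^{-\lambda}\,\mathbb E\sum_t\pi_t\le\lambda D$. Since $\lambda4^\lambda/q\ge8$,
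$$\mathbb E Q\le\frac{D+\lambda4^\lambda D/q}{\ln2}\le\frac{2\lambda4^\lambda D}q.\tag{12}$$

**Combining the Bounds.** As $12\le3\lambda4^\lambda$, the four contributions total at most $\gamma T+5\lambda4^\lambda(qH+D/q)$. Averaging over the reward sequences and using (9) proves (8).

If $T\ge8D$, put $\rho=(D/T)^{1/3}$ and $\gamma=\rho^2$, and let $q$ be the power of $1/2$ in $(\rho/2,\rho]$. Then (8) is at most $121D/\rho=121\,T^{1/3}D^{2/3}$.

For complete lists and $T\ge4D$, put $\rho=(D/T)^{1/2}$ and $\gamma=0$, and choose $q$ in the same way. Then (8) is at most $120\sqrt{TD}$. For smaller $T$, both claims follow from $B\le T$. ∎

The efficient algorithm rests on the next lemma. An interrupter may spoil the probe of one player, but the probes in Split cannot all fail when a sample is needed.

**Lemma 3.** *If the estimates are accurate outside $U$ and $\overline m$ contains a pair $(p,a)\in U$, then $\mathrm{Split}(U)$ hits $U$.*

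*Proof.* Let $S$ be the set of awake players who have an unexplored awake arm, so that $p\in S$. Under $\mathrm{Split}(U)$, the awake players outside $S$ rank the awake arms truthfully.

Start from the true profile and replace the list of $p$ by the single arm $a$. The matching $\overline m$ remains stable, so GS gives $a$ to $p$ by (G1). Next, empty the lists of $S\setminus\{p\}$, and call the resulting profile $\sigma'$. By (G3), GS still gives $a$ to $p$.

Suppose that the outcome $m$ of $\mathrm{Split}(U)$ contains no pair of $U$. Then all players of $S$ are unmatched in $m$. On the awake pairs, $\sigma'$ is obtained from $\mathrm{Split}(U)$ by deleting arms from the lists of these unmatched players. Thus $m$ is $\sigma'$-stable and leaves $p$ unmatched, contradicting (G2). ∎

**Theorem 5.** *If the awake arms are announced and truncation is allowed, Algorithm 2 satisfies (8). In particular, suitable parameters give $B\le121\,T^{1/3}D^{2/3}$.*

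*Proof.* The proof of Theorem 4 uses the probing profile only through Lemma 2(b), which covers Split, and through (12). By Lemma 3, each round counted by $Q$ produces a hit of $U_\lambda$ with probability at least $q4^{-\lambda}$. Hence (10) gives $\mathbb EQ\le\lambda4^\lambda D/q$, which implies (12). ∎

The logarithmic entries of Theorem 1 follow from elementary arguments. Part (a) below is a fixed-threshold version of the UCB analysis in [10, 13], included for completeness.

**Theorem 6.** *Let $\tau'=\lceil2\ln(2NKT)/\Delta^2\rceil$. Each of the following guarantees is achieved by some policy.*

*(a) With nothing announced and complete lists, $\underline R_i\le NK\tau'+1$ for all $i$.*

*(b) With the roster announced and truncation allowed, $B\le NK\tau'+1$.*

*(c) With everything announced and complete lists, $B\le NK\tau'+1$.*

*Proof.* Let $U$ be the set of pairs matched fewer than $\tau'$ times. By (A.1), the estimates are always accurate outside $U$, except on an event of probability at most $1/T$. That event contributes at most one to each bound. At most $NK\tau'$ rounds hit $U$, so it suffices to handle the other rounds under accurate estimates.

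(a) Each player lists her unexplored arms first, followed by her explored arms in decreasing order of $\hat\mu$. Suppose that this profile does not hit $U$. Every awake arm that a player truly prefers to her assignment is then listed ahead of it. The outcome is thus truly stable, and nobody falls below her pessimal stable arm.

(b) Call an arm *open* if it is unexplored for some player on the roster. Each player lists her own unexplored arms first, followed by the arms that are not open in decreasing order of $\hat\mu$. She omits all other arms.

Suppose that $(p,a)\in U$ is awake. By stability, either $p$ holds an unexplored arm, or $a$ is filled by other players, for all of whom it is unexplored. In both cases the profile hits $U$. If no pair of $U$ is awake, then no awake arm is open, and the outcome is $\overline m_t$.

(c) If some complete profile hits $U$ in $M_t$, file it. Otherwise, file $\mathrm{Exploit}(U)$. In the latter case the true profile does not hit $U$, so the round is not bad by Lemma 2(d). ∎

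*Proof of Theorem 1.* Theorems 4 and 6 give all the upper bounds, and Theorems 2 and 3 give the polynomial lower bounds.

The logarithmic lower bound is classical. Let one player and two arms always be awake, so that the two regrets coincide. Consider the means $(\frac12,\frac12-\Delta)$ and $(\frac12,\frac12+\Delta)$, and let $R$ bound the regret in both instances. In the first instance, the second arm is matched at most $R/\Delta$ times in expectation. Apply (A.2) and (A.3) to the event that it is matched at least $T/2$ times. This gives $2R\ge\frac{\Delta T}4e^{-10\Delta R}$, so $R=\Omega(\log T)$. ∎

*Remark 2.* The exponents do not depend on knowing $T$ and $\Delta$. For $k=1,2,\dots$, restart the algorithm with horizon $2^k$ and gap parameter $1/(k+10)$. The epochs in which this parameter exceeds $\Delta$ cost an amount independent of $T$. The remaining epochs satisfy our bounds up to powers of $\log T$.

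Theorem 1 also holds if the policy sees only the matching and the rewards after each round. In that case, draw $\nu$ uniformly in Algorithm 1. Then $\pi_t\ge1/|\mathcal G|$ in every round counted by $Q$, so (12) loses at most a factor of $|\mathcal G|$, which does not depend on $T$.

## 6 Conclusion

We have determined what must be known before preference lists are filed in Sleeping Competing Bandits. Logarithmic player-pessimal regret needs no advance information. With truncation, logarithmic player-optimal regret needs exactly the roster, and the rate without it is $\Theta(T^{1/3})$. With complete lists it needs the whole market, and the rate otherwise is $\Theta(\sqrt T)$. In particular, no choice of index can give an algorithm of the form of AC-UCB logarithmic player-optimal regret.

Two questions remain open. The dependence on $N$ and $K$ is nearly settled for the uncompensated regret, but the signed regret may be smaller because gains can offset losses. Also, Algorithm 1 takes exponential time, and we do not know whether its bounds can be attained efficiently when the awake arms are withheld or lists must be complete.

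## Appendix A: Basics on Concentration and Change of Measure

**Maximal Hoeffding Inequality.** Let $\hat\mu_r$ be the average of the first $r$ terms of an i.i.d. sequence in $[0,1]$ with mean $\mu$. Then
$$\Pr\big(\exists r\ge r_0:\ |\hat\mu_r-\mu|\ge\Delta/2\big)\le2e^{-r_0\Delta^2/2}.\tag{A.1}$$
Indeed, by Hoeffding's lemma, the two processes $\exp(\pm2\Delta r(\hat\mu_r-\mu)-r\Delta^2/2)$ are nonnegative supermartingales starting at one. On the event in (A.1), one of them reaches $e^{r_0\Delta^2/2}$. Ville's maximal inequality gives the bound.

**Change of Measure.** Let $P_0$ and $P_1$ be the laws of the interaction in two settings that differ only in the mean of one pair $e$, which is $\frac12-\Delta$ and $\frac12+\Delta$, respectively. The chain rule for relative entropy, applied as in [7, Lemma 15.1], gives
$$\mathrm{KL}(P_0\|P_1)=2\Delta\ln\frac{1+2\Delta}{1-2\Delta}\cdot\mathbb E_0X_e\le10\Delta^2\,\mathbb E_0X_e.\tag{A.2}$$
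We also use Pinsker's inequality $\mathrm{KL}\ge2\,\mathrm{TV}^2$, where TV is the total variation distance, and the Bretagnolle–Huber inequality [7, Theorem 14.2]: for every event $A$,
$$P_0(A)+P_1(A^c)\ge\tfrac12e^{-\mathrm{KL}(P_0\|P_1)}.\tag{A.3}$$

*Proof of Lemma 1.* Choose $e$ and $\theta$ uniformly at random. Let $P_0$ and $P_1$ be the laws obtained by setting $\theta_e$ to zero and to one. By assumption, the average of $\mathbb E_0Z_e+\mathbb E_1(1-Z_e)$ is at most $1/2$. This quantity is at least $1-\mathrm{TV}(P_0,P_1)$, so the average total variation distance is at least $1/2$.

By the inequalities of Pinsker and Jensen, the average of $\mathrm{KL}(P_0\|P_1)$ is at least $1/2$. By (A.2), the average of $\mathbb E_0X_e$ is at least $1/(20\Delta^2)$. The average over $\theta$ of $\sum_{e:\theta_e=0}\mathbb E_\theta X_e$ equals $d/2$ times this last average, and the claim follows. ∎
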